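# A Short Proof of the PLUME Generalization Bound Using One Expert at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the generalization bound of Shah, Sastry and Manwani for PLUME, a mixture of experts model for polyhedral classification. We show that a change in the loss is controlled by the one expert whose score changes most. A choice between two parameter vectors then reduces the mixture to its hyperplanes. The only result we quote is McDiarmid's inequality. The proof gives the original bound for all values of its parameters, and it removes the exponential factors from the constants.

## 1 Introduction

A polyhedral classifier labels a point positive when the point lies in each of $K$ halfspaces. PLUME (Shah et al., 2019) learns such a classifier by fitting a mixture of $K$ logistic experts, in which the same hyperplanes also define the gate. The main theorem of that paper bounds the gap between the true and empirical risks by $O(N^{-1/2})$ for $N$ examples, with explicit constants that do not depend on the dimension.

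One way to analyze a mixture is to take it apart. Azran and Meir (2004) bound its risk through the Rademacher complexities of the gates and of the experts. Shah et al. (2019) also take this route. They split the mixture into $K$ products, center each product, and use an imported lemma to separate its factors. They then apply contraction inequalities to the gates, to the experts and to the loss. We know of no other proof of their theorem. Later bounds for mixtures address different settings. Akretche et al. (2024) impose a privacy condition on the gate and multiply the empirical risk by a constant. Ghosh et al. (2026) treat squared loss, with rates that depend on the number of parameters.

Another way is to treat the loss as a single Lipschitz function of a vector. Cortes et al. (2026) do this to learn the gate of a generative mixture. The usual tool is the vector contraction inequality of Maurer (2016), which extends the scalar argument of Meir and Zhang (2003) by means of Khintchine's inequality. Foster and Rakhlin (2019) give a version for the maximum norm. It has a better dependence on $K$, but it needs chaining and fat-shattering estimates and loses logarithmic factors in $N$.

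We also keep the loss whole, and we need neither of these inequalities. Our contributions are the following.

1. We show from one derivative that the PLUME loss is Lipschitz in the maximum norm of the scores, with a constant independent of $K$.
2. We reduce the loss to the hyperplanes by replacing one random sign at a time. This scheme is due to Meir and Zhang and, for vectors, to Maurer. In the maximum norm each replacement involves only one expert, so Khintchine's inequality drops out.
3. We obtain the theorem of Shah et al. with smaller constants. We make explicit a bound on the offsets that their proof uses tacitly, and we show that the statement is false if the offsets are unrestricted.

Sections 2 and 3 set up the classifier and the model. Section 4 contains the whole proof. Section 5 compares it with the original, and Section 6 concludes.

## 2 Polyhedral Classification

The training set $S=\{(\mathbf x_n,y_n)\}_{n=1}^N$ consists of independent draws from a distribution on $\mathcal X\times\{-1,+1\}$, where $\mathcal X\subseteq\mathbb R^d$. A parameter vector $\Theta=(\mathbf w_k,b_k)_{k=1}^K$ describes $K$ hyperplanes. We call
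$$u_k=\mathbf w_k^T\mathbf x+b_k$$
the $k$th *score* of $\mathbf x$, and we write $\mathbf u=(u_1,\dots,u_K)$. The polyhedral classifier predicts the sign of $\min_k u_k$.

## 3 Mixture of Experts Model

Fix $\gamma>0$ and let $\sigma(t)=1/(1+e^{-t})$. PLUME models the label by
$$p_\Theta(y\mid\mathbf x)=\sum_{k=1}^K g_k\,\sigma(yu_k),\qquad g_k=\frac{e^{-\gamma u_k}}{\sum_j e^{-\gamma u_j}}.$$
It is trained by maximum likelihood, so its loss $\phi$ is the cross entropy $-\ln p_\Theta(y\mid\mathbf x)$. In terms of the scores,
$$\phi(y,\mathbf u)=\ln\sum_j e^{-\gamma u_j}-\ln\sum_j e^{-\gamma u_j}\sigma(yu_j).\tag{1}$$

## 4 Generalization Error Bounds

Let $u_{nk}(\Theta)$ be the $k$th score of the $n$th example, and let $\phi_n(\Theta)$ be the loss on that example. The risk and the empirical risk are
$$\mathcal R_\phi(\Theta)=\mathbb E\,\phi(y,\mathbf u),\qquad \hat{\mathcal R}_\phi(\Theta)=\frac1N\sum_{n=1}^N\phi_n(\Theta).$$
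The symbols $\epsilon_n$ and $\eta_{nk}$ denote independent uniform signs, which are also independent of the data.

**Assumption 1.** For all $k$ and all $\mathbf x\in\mathcal X$,
$$\|\mathbf w_k\|\le W_k,\qquad\|\mathbf x\|\le R,\qquad|\mathbf w_k^T\mathbf x+b_k|\le W_kR.$$

The first two conditions are those of Shah et al., and the third is the one they leave tacit (see Section 5). It holds automatically if there are no offsets. It also holds automatically if the norm bounds are read as applying to the augmented vectors $(\mathbf w_k,b_k)$ and $(\mathbf x,1)$. Thus both readings are covered.

Put
$$W^{\max}=\max_kW_k,\qquad W^{\min}=\min_kW_k,\qquad a=W^{\max}R,\qquad L=\sigma(a)+\gamma\min\{a,2\}.$$
The parameter vectors allowed by Assumption 1 form a compact set $\Omega$. Every maximum over $\Theta$ below is that of a continuous function on $\Omega$.

We use the following concentration inequality (McDiarmid, 1989).

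**Result 2.** Let $\Phi$ be a function of $N$ independent random variables that changes by at most $c$ when any one of them is changed. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Phi\le\mathbb E\,\Phi+c\sqrt{N\ln(1/\delta)/2}.$$

The first lemma contains all that we need to know about the model.

**Lemma 3.** For $y=\pm1$ and $\mathbf u,\mathbf v\in[-a,a]^K$, the loss $\phi(y,\mathbf u)$ lies in a fixed interval of length $a$, and
$$|\phi(y,\mathbf u)-\phi(y,\mathbf v)|\le L\max_k|u_k-v_k|.$$

*Proof:* Write $s_k=\sigma(yu_k)$, $p=\sum_kg_ks_k$ and $\pi_k=g_ks_k/p$. The numbers $s_k$, $1-s_k$ and $p$ lie between $\sigma(-a)$ and $\sigma(a)=e^a\sigma(-a)$. Since $\phi=-\ln p$, this proves the first claim. It also shows that $\pi_k/g_k=s_k/p\in[e^{-a},e^a]$, which is equivalent to
$$|\pi_k-g_k|\le\frac{e^a-1}{e^a+1}(\pi_k+g_k)=\tanh(a/2)\,(\pi_k+g_k).$$
Differentiating (1) gives
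$$\frac{\partial\phi}{\partial u_k}=\gamma(\pi_k-g_k)-y(1-s_k)\pi_k.\tag{2}$$
Both $(\pi_k)$ and $(g_k)$ sum to one, so
$$\sum_k\Big|\frac{\partial\phi}{\partial u_k}\Big|\le2\gamma\tanh(a/2)+\sigma(a)\le L.$$
The mean value theorem gives the second claim. ∎

The second lemma bounds the Rademacher average of the loss.

**Lemma 4.** Under Assumption 1,
$$\mathbb E\max_\Theta\sum_{n=1}^N\epsilon_n\phi_n(\Theta)\le2L\sqrt N\sum_{k=1}^KW_kR.$$

*Proof:* Fix the sample and an index $n$. We claim that every continuous $A:\Omega\to\mathbb R$ satisfies
$$\mathbb E_\epsilon\max_\Theta\big[A+\epsilon_n\phi_n\big]\le\mathbb E_\eta\max_\Theta\Big[A+L\sum_k\eta_{nk}u_{nk}\Big].\tag{3}$$
Let $\Theta_+$ maximize $A+\phi_n$ and let $\Theta_-$ maximize $A-\phi_n$. Let $j$ be an expert whose score $u_{nj}$ differs most between these two points. By Lemma 3, the left side of (3) is at most
$$\tfrac12\Big[A(\Theta_+)+A(\Theta_-)+L\,\big|u_{nj}(\Theta_+)-u_{nj}(\Theta_-)\big|\Big].\tag{4}$$
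To bound the right side of (3) from below, choose between the same two points. Take the one with the larger score $u_{nj}$ when $\eta_{nj}=+1$ (take $\Theta_+$ in a tie), and take the other when $\eta_{nj}=-1$. This choice depends only on $\eta_{nj}$, so the terms with $k\ne j$ have mean zero. The remaining terms have mean exactly (4). This proves (3).

Apply (3) for $n=1,\dots,N$ in turn, conditioning on the signs of the other examples and taking
$$A=L\sum_{m<n}\sum_k\eta_{mk}u_{mk}+\sum_{m>n}\epsilon_m\phi_m.$$
After averaging over the sample, we get
$$\mathbb E\max_\Theta\sum_n\epsilon_n\phi_n\le L\sum_k\mathbb E\max_\Theta\sum_n\eta_{nk}u_{nk}.\tag{5}$$

Each term on the right involves a single hyperplane. Let $\boldsymbol\mu=\mathbb E\,\mathbf x$ and write $u_{nk}=\mathbf w_k^T(\mathbf x_n-\boldsymbol\mu)+(\mathbf w_k^T\boldsymbol\mu+b_k)$. The last term is the mean score, so its absolute value is at most $W_kR$. Hence
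$$\max_\Theta\sum_n\eta_{nk}u_{nk}\le W_k\Big\|\sum_n\eta_{nk}(\mathbf x_n-\boldsymbol\mu)\Big\|+W_kR\,\Big|\sum_n\eta_{nk}\Big|.$$
The two sums on the right have second moments $N\,\mathbb E\|\mathbf x-\boldsymbol\mu\|^2\le NR^2$ and $N$. By the Cauchy–Schwarz inequality, the right side has mean at most $2W_kR\sqrt N$. Substituting in (5) proves the lemma. ∎

We can now prove the main theorem. Inequality (7) is Theorem 5 of Shah et al. (2019), with its original constants.

**Theorem 5.** Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\Theta\in\Omega$ satisfies
$$\mathcal R_\phi(\Theta)\le\hat{\mathcal R}_\phi(\Theta)+4L\sum_{k=1}^K\frac{W_kR}{\sqrt N}+a\sqrt{\frac{\ln(1/\delta)}{2N}},\tag{6}$$
and therefore also
$$\mathcal R_\phi(\Theta)\le\hat{\mathcal R}_\phi(\Theta)+c_1\sum_{k=1}^K\frac{W_kR}{\sqrt N}+c_2\sqrt{\frac{\ln(2/\delta)}{2N}},\tag{7}$$
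where
$$c_1=(1+e^{W^{\max}R})\,e^{\gamma(W^{\max}+W^{\min})R}\Big(\frac{3\sqrt{K-1}}{\sqrt2}+1\Big),\qquad c_2=3(1+e^{W^{\max}R})\,e^{\gamma(W^{\max}+W^{\min})R}.$$

*Proof:* We use the standard symmetrization argument (see Bartlett and Mendelson, 2002). Let $\Phi=\max_\Theta(\mathcal R_\phi-\hat{\mathcal R}_\phi)$, and let $\phi'_n$ be the losses on an independent copy of $S$. Then
$$N\,\mathbb E\,\Phi\le\mathbb E\max_\Theta\sum_n(\phi_n'-\phi_n)=\mathbb E\max_\Theta\sum_n\epsilon_n(\phi_n'-\phi_n)\le2\,\mathbb E\max_\Theta\sum_n\epsilon_n\phi_n.$$
The first step is Jensen's inequality. The second holds because exchanging an example with its copy preserves the joint distribution. The third splits the maximum in two. By Lemma 3, changing one example changes $\Phi$ by at most $a/N$. Result 2 and Lemma 4 now give (6).

It remains to compare the constants. Clearly $a\le c_2$. Since $(1+e^a)(1+e^{-a})\ge4$ and $1+e^a\ge2$,
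$$4L\le4\sigma(a)+4\gamma a\le(1+e^a)(1+2\gamma a).$$
If $K=1$, then $c_1=(1+e^a)e^{2\gamma a}$. If $K\ge2$, then $c_1\ge2(1+e^a)e^{\gamma a}$. In both cases $e^t\ge1+t$ gives $4L\le c_1$, and (7) follows. ∎

## 5 Comparison with the Original Proof

**Steps.** The splitting into $K$ classes, the centering of the experts and the product lemma are no longer needed. Inequality (3) replaces all three uses of contraction. One of these was Maurer's inequality, whose constant $\sqrt2$ rests on the sharp Khintchine inequality of Szarek (1976). Apart from that factor, (3) is a special case of Maurer's one-step lemma. Our simplification is that the two-point choice attains (4) exactly, so no moment inequality is needed in this step.

The derivative (2) already appears in Shah et al. Up to sign, it is the per-example coefficient in their M-step gradient at the current iterate, and the $\pi_k$ are their E-step weights. They use it only for optimization.

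**Constants.** The coefficient $c_1$ is replaced by $4L\le4+8\gamma$, and $c_2$ is replaced by $W^{\max}R$. The exponential factors and the factor $\sqrt{K-1}$ both disappear.

**The gate.** The original proof takes $\sqrt{K-1}/K$ as the Lipschitz constant of $g_k$, which omits the dependence on $\gamma$. For $K=2$ and $u_1=u_2$, the gradient of $g_1$ has norm $\gamma/(2\sqrt2)$, and this exceeds $1/2$ once $\gamma>\sqrt2$. Our proof shows that the stated constants are nevertheless valid for every $\gamma$.

**The statement.** Shah et al. write $\mathcal R(f)$ on the left of (7). Their proof derives it from an inequality for $\mathcal R_\phi(f)$, and we read it that way. Their displayed cross entropy mixes the $\{0,1\}$ and $\{-1,+1\}$ label conventions. We use the negative log likelihood, with which their text identifies it.

Their assumption does not mention the offsets, although their final step bounds the loss as if $|u_k|\le W_kR$. Some such restriction is necessary. Take $K=1$, $\mathbf x=\mathbf 0$, uniform labels and odd $N$. The loss is $\ln(2\cosh(b_1/2))-yb_1/2$, so
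$$\mathcal R_\phi-\hat{\mathcal R}_\phi=\frac{b_1}{2N}\sum_ny_n.$$
The sum is never zero. If $b_1$ is unrestricted, the gap is therefore unbounded on every sample.

## 6 Conclusions

We have proved the PLUME generalization bound from one derivative, a choice between two parameter vectors, and standard symmetrization and concentration. The gate never has to be separated from the experts. Keeping them together shortens the proof, and it shows that the exponential constants came from the method of analysis.
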